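\documentclass[12pt]{amsart}
\usepackage[left=20mm, right=20mm, top=20mm, bottom=20mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
    \newtheorem{theorem}{Theorem}[section]
    \newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
    \newtheorem{remark}[theorem]{Remark}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left\lvert#1\right\rvert}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\defing}[1]{\textbf{\emph{#1}}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title[Lossy and discontinuous reparameterisations]{Kolmogorov--Arnold stability under lossy and discontinuous reparameterisations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
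    The Kolmogorov--Arnold representation theorem (KART) in $n$ variables is known to withstand countably many homeomorphisms of the hidden layer, even for discontinuous targets. We determine how far the word ``homeomorphism'' can be relaxed. If the reparameterisations may have fibres of dimension $d$, then the optimal width is $n(d+2)+1$ for semialgebraic maps. For continuous or piecewise continuous maps it is $2n(d+1)+1$, provided that bounded targets are to have bounded outer functions. In particular, $2n+1$ neurons withstand countably many piecewise continuous injections. By contrast, at every width KART is defeated by finitely many bijections of Baire class one, and by a single Borel bijection.
\end{abstract}

\maketitle

\noindent \emph{Keywords:} Kolmogorov--Arnold representation theorem, discontinuous functions, adversarial robustness, optimal width, dimension theory, Baire classes.

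\vspace{3mm}
\noindent \emph{MSC 2020:} Primary: 26B40. Secondary: 54F45, 26A21, 14P10, 68T07.

\section{Introduction}

In response to Hilbert's 13th problem, Kolmogorov and Arnold \cite{Arnold57, Kolmogorov57} proved that every continuous function on a cube can be built from addition and continuous functions of one variable.
For $n$ variables, the Kolmogorov--Arnold representation theorem (KART) uses $2n+1$ summands, and Sternfeld \cite{Sternfeld85} showed that fewer do not suffice when $n>1$.
The representation can be read as a neural network (NN) whose hidden layer has width $2n+1$ \cite{HechtNielsen87}, and it gave its name to Kolmogorov--Arnold Networks (KANs) \cite{KAN}.
By the work of Ismailov \cite{Ismailov08} and of Ismayilova and Ismailov \cite{II24}, the same hidden layer also serves all discontinuous targets.

Dzhenzher and Freedman \cite{DF} let an adversary distort the hidden layer, after which only the outer function may be adjusted.
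They proved that one hidden layer can withstand any prescribed countable set of homeomorphisms.
Dzhenzher \cite{Dz-disc} extended this to discontinuous and unbounded targets.
The papers \cite{Dz-bounded, Dz-random} treat translations which are not known when the outer function is chosen.

In all these results the adversary is continuous and invertible.
The proof in \cite{DF} depends on both properties: it builds Kolmogorov's inner functions in the adversary's coordinates and then pulls them back.
However, once the outer function may be discontinuous, as in \cite{Dz-disc}, there is no evident reason for the adversary to be continuous.
Moreover, loss of precision, which is one of the motivations given in \cite{Dz-disc}, is neither continuous nor invertible.

Here we find out how much of each assumption is needed.
Invertibility can be traded for width.
We compute the exact price, and each lost dimension turns out to cost $n$ neurons against a semialgebraic adversary and $2n$ neurons against a continuous one.
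Continuity can be weakened to piecewise continuity at no cost, but no width allows it to be weakened to Baire class one.

Section~\ref{s:defs} contains the definitions, the stability theorem (Theorem~\ref{t:upper}) and the two theorems which show that it is sharp (Theorems~\ref{t:lower} and~\ref{t:baire}).
They are proved in Section~\ref{s:proof}.
Section~\ref{s:concl} lists the questions that remain.

\section{Background and the main results}\label{s:defs}

Denote $I:=[0,1]$ and $[k]:=\{1,\ldots,k\}$.
Throughout, $n>1$ is the number of variables, $m>1$ is the \defing{width}, and $d\geq0$ is an integer.
Functions carry the sup-norm, measures are finite signed Borel measures with the total variation norm, and $\dim$ is the covering dimension.

A \defing{reparameterisation} is any map $h\colon I^m\to\R^m$.
Given $h$, numbers $\lambda_1,\ldots,\lambda_n\in\R$ and a continuous tuple $\phi\colon I\to I^m$, put
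\[
    \Phi_i(x):=\sum_{j=1}^n\lambda_jh_i(\phi(x_j))
    \quad\text{for}\quad i\in[m],\ x\in I^n.
\]
We consider representations of a function $f\colon I^n\to\R$ in the two forms
\begin{align}
    f&=g\circ\Phi_1+\ldots+g\circ\Phi_m, \label{eq:one}\\
    f&=g_1\circ\Phi_1+\ldots+g_m\circ\Phi_m. \label{eq:many}
\end{align}
Our positive result provides \eqref{eq:one}, while the negative results exclude even \eqref{eq:many}.
The starting point is the following theorem. For $\Hcal=\{\mathrm{id}\}$ and continuous $f$ it is KART.

\begin{theorem}[Dzhenzher, Freedman \cite{DF}; Dzhenzher \cite{Dz-disc}]\label{t:known}
    Let $m=2n+1$, and let $\Hcal$ be a countable set of homeomorphisms of $\R^m$.
    For any rationally independent $\lambda_1,\ldots,\lambda_n$ there is a continuous $\phi\colon I\to I^m$ such that, for every $h\in\Hcal$, every $f\colon I^n\to\R$ has a representation \eqref{eq:one}.
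    If $f$ is bounded or continuous, then $g$ can be chosen bounded or continuous, respectively.
\end{theorem}

We say that a reparameterisation $h$
\begin{itemize}
    \item has \defing{loss at most $d$} if $\dim h^{-1}(z)\leq d$ for every $z\in\R^m$;
    \item is \defing{piecewise continuous} if $I^m$ is a countable union of closed sets, the restriction of $h$ to each of which is continuous; equivalently, if the graph of $h$ is $\sigma$-compact;
    \item is \defing{semialgebraic} if its graph is a finite Boolean combination of sets given by polynomial inequalities.
\end{itemize}
A semialgebraic map need not be continuous, but it is piecewise continuous, since semialgebraic sets are $\sigma$-compact.

\begin{theorem}[Stability]\label{t:upper}
    Let $\Hcal$ be a countable set of reparameterisations of loss at most $d$. Suppose that $m>w$, where either
    \begin{itemize}
        \item[(a)] all $h\in\Hcal$ are piecewise continuous and $w:=2n(d+1)$, or
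        \item[(b)] all $h\in\Hcal$ are semialgebraic and $w:=n(d+2)$.
    \end{itemize}
    Then for any rationally independent $\lambda_1,\ldots,\lambda_n\in\R$, \\
    there is a comeagre set of ``inner'' tuples $\phi\in C(I,I^m)$ such that \\
    for any ``target'' function $f\colon I^n\to\R$ and any ``adversarial'' $h\in\Hcal$, \\
    some ``outer'' function $g\colon\R\to\R$ satisfies \eqref{eq:one}.

    If $f$ is bounded, then $g$ can be chosen with $\norm{g}\leq\norm{f}/(m-w)$.
    If $f$ and $h$ are continuous, then $g$ can be chosen continuous.
\end{theorem}

For $d=0$ the width is still $2n+1$.
So Theorem~\ref{t:known} extends to all continuous maps with totally disconnected fibres and, apart from the continuity of $g$, to all piecewise continuous injections.
Both widths in Theorem~\ref{t:upper} are optimal for all $n$ and $d$.

\begin{theorem}[Sharpness of the width]\label{t:lower}
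    \leavevmode
    \begin{itemize}
        \item[(a)] If $m\leq 2n(d+1)$, then there is a countable set $\Hcal$ of continuous reparameterisations of loss at most $d$ such that \\
        for any $\lambda_1,\ldots,\lambda_n$ and any continuous $\phi\colon I\to I^m$, \\
        there are $h\in\Hcal$ and a continuous $f$ which has no representation \eqref{eq:many} with bounded $g_i$.
        \item[(b)] If $m\leq n(d+2)$, then there is a countable set $\Hcal$ of continuous piecewise linear reparameterisations of loss at most $d$ such that \\
        for any $\lambda_1,\ldots,\lambda_n$ and any continuous $\phi\colon I\to I^m$, \\
        there is $h\in\Hcal$ for which $f(x)=x_1\cdots x_n$ has no representation \eqref{eq:many} at all.
    \end{itemize}
\end{theorem}

For comparison, deleting $d$ neurons and applying Sternfeld's theorem gives only the lower bound $2n+1+d$, for continuous outer functions.
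The constant $1/(m-w)$ is optimal too; see Remark~\ref{r:const}.

Recall that a map is of \defing{Baire class one} if it is a pointwise limit of continuous maps.
For $h\colon I^m\to\R^m$ this means that the preimages of open sets are $F_\sigma$ \cite[\S24]{Kechris}.
By the Jayne--Rogers theorem \cite{JR}, $h$ is piecewise continuous exactly when the preimages of closed sets are $F_\sigma$.
Stability ends between these two classes, already for $d=0$.

\begin{theorem}[Sharpness of the regularity]\label{t:baire}
    For any width $m$ and any $\varepsilon>0$, there are bijections $H_1,\ldots,H_{m-1}$ of $\R^m$ which are of Baire class one together with their inverses, move each point by less than $\varepsilon$, and fix almost every point, such that \\
    for any rationally independent $\lambda_1,\ldots,\lambda_n$ and any continuous $\phi\colon I\to I^m$, \\
    there is $h\in\{H_1,\ldots,H_{m-1}\}$ for which at least one of the functions $x_1$ and $x_1^2$ has no representation \eqref{eq:many} at all.

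    The same conclusion holds, for every $\phi$, with the single Borel bijection $h=H_{m-1}\circ\ldots\circ H_1$.
\end{theorem}

\begin{remark}[Relevance to NNs and KANs]
    The following distortions are semialgebraic and have loss at most $d$: rounding $d$ coordinates to finitely many levels; switching off $d$ coordinates, chosen by linear threshold tests on the signal; an invertible affine map followed by ReLU, if at most $d$ units are inactive at each point.
    Thus $nd$ additional neurons protect against any countable list of such distortions.
    Since ReLU networks compute all continuous piecewise linear maps, fewer additional neurons cannot protect against all countable lists of ReLU networks of loss at most $d$.
\end{remark}

\section{Proofs of the main results}\label{s:proof}

The proof of Theorem~\ref{t:upper} uses Kahane's Baire category scheme \cite{Kahane}, as does \cite{DF}.
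Its last step, from an inequality for measures to representations, is the duality argument of \cite{Sternfeld85, II24, Dz-disc}.
What is new is the proof of denseness.
As we cannot pull Kolmogorov's staircases back through $h$, we use dimension theory to find continua which behave like staircases with countably many levels.
For Theorem~\ref{t:lower} we force the classical obstructions, namely long alternating arrays \cite{Sternfeld89} and closed paths \cite{Ismailov08}, to appear for every $\phi$.
The device of giving each continuum its own hyperplane, used for Theorem~\ref{t:baire}, comes from the Mazurkiewicz--Knaster construction of totally disconnected sets of positive dimension; see \cite{RSW}.

We need the following facts on separable metric spaces; see \cite[\S\S1.5, 1.8, 1.12]{Engelking}.
\begin{itemize}
    \item[(D1)] A countable union of closed subsets of dimension at most $k$ has dimension at most $k$. Also, $\dim(X\times Y)\leq\dim X+\dim Y$ for non-empty $X,Y$.
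    \item[(D2)] For $0\leq k\leq m$, the set of points of $\R^m$ with at most $k$ rational coordinates has dimension $k$.
    \item[(D3)] (Hurewicz) If a closed continuous map $X\to Y$ has fibres of dimension at most $k$, where $k\geq0$, then $\dim X\leq\dim Y+k$.
    \item[(D4)] (Mazurkiewicz) If $O\subset\R^m$ is open and connected, and $N\subset\R^m$ is any set with $\dim N\leq m-2$, then any two points of $O\setminus N$ lie in a continuum contained in $O\setminus N$.
\end{itemize}

\subsection{Proof of Theorem~\ref{t:upper}}

\begin{lemma}\label{l:dim}
    Let $u\colon I^m\to\R^m$ be piecewise continuous of loss at most $e$, and let $Q_1,\ldots,Q_m$ be countable dense subsets of $\R$. Then the set
    \[
        N:=\{y\in I^m : u_i(y)\notin Q_i\text{ for at least $e+2$ indices $i$}\}
    \]
    has dimension at most $m-2$.
\end{lemma}

\begin{proof}
    We may assume that $e+2\leq m$, since otherwise $N$ is empty.
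    We have $N=u^{-1}(Y)$, where $Y$ consists of the points $z\in\R^m$ with $z_i\in Q_i$ for at most $m-e-2$ indices.
    Some homeomorphism of $\R$ takes $Q_i$ onto $\mathbb{Q}$, so $\dim Y=m-e-2$ by (D2).
    If $A\subset I^m$ is closed and $u|_A$ is continuous, then $u|_A$ is a closed map, and hence so is its restriction $A\cap N\to Y$ to the full preimage of $Y$.
    By (D3), $\dim(A\cap N)\leq m-2$. It remains to apply (D1).
\end{proof}

Fix $\lambda_1,\ldots,\lambda_n$ and, until the end of Lemma~\ref{l:dense}, fix $h\in\Hcal$.
Let $\F\subset\R$ be a countable field which contains all $\lambda_j$ and, in case (b), the coefficients of polynomials defining the graph of $h$.
Choose numbers $\tau_1,\ldots,\tau_m$ and countable dense sets $Q_1,\ldots,Q_m\subset\R$ such that the $\tau_i$ and the elements of the $Q_i$ are all distinct and algebraically independent over $\F$.
This can be done one number at a time, because only countably many reals are algebraic over a countable field.
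Put
\[
    \Gamma_i:=\Bigl\{\sum_{j=1}^n\lambda_jq_j : q_1,\ldots,q_n\in Q_i\Bigr\},
    \qquad \Gamma:=\Gamma_1\cup\ldots\cup\Gamma_m.
\]
An element of $\Gamma$ determines the tuple $(q_1,\ldots,q_n)$.
Indeed, it determines the coefficient $\sum_{j:\,q_j=q}\lambda_j$ of each $q$, and by rational independence this coefficient determines the set $\{j:q_j=q\}$.

\begin{lemma}\label{l:repair}
    In case (b) there is a piecewise continuous $u\colon I^m\to\R^m$ of loss $0$ with the following property.
    For each $y\in I^m$, the set $R(y):=\{i:u_i(y)\neq h_i(y)\}$ has at most $d$ elements, and for $i\in R(y)$ the number $u_i(y)-\tau_i$ is one of the coordinates of $y$.
\end{lemma}

\begin{proof}
    If a semialgebraic set of dimension at most $k$ is defined over a subfield of $\R$, then each of its points has transcendence degree at most $k$ over that subfield.
    Indeed, by the Tarski--Seidenberg theorem \cite{BCR}, its projection to any $k+1$ coordinates is defined over the same subfield; this projection has empty interior, so it lies in the zero set of a non-zero polynomial over the subfield.

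    Fix $y\in I^m$. By the above, the coordinates of $h(y)$ are algebraic over $\F(y)$, and the transcendence degree $t$ of $y$ over $\F(h(y))$ is at most $d$.
    It follows that the transcendence degree of $h(y)$ over $\F$ is at most $m-t$.
    Keep $m-t$ coordinates of $h(y)$ which include a transcendence basis of $\F(h(y))$ over $\F$.
    Replace the other $t$ by coordinates of $y$ which are algebraically independent over $\F(h(y))$.
    Applying this replacement rule at all points, we get a semialgebraic map $v\colon I^m\to\R^m$ such that each $y_l$ is algebraic over $\F(v(y))$.
    So there are polynomials $p_1,\ldots,p_m$ over $\F$ for which $y$ belongs to the semialgebraic set
    \[
        X:=\{y'\in I^m : p_l(v(y'),y'_l)=0\ \text{ and }\ p_l(v(y'),\,\cdot\,)\not\equiv0\ \text{ for all } l\in[m]\}.
    \]
    The map $v$ is finite-to-one on $X$.

    As $y$ varies, only countably many pairs $(X,v)$ arise.
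    Enumerate them and remove from each $X$ its predecessors. This partitions $I^m$ into countably many semialgebraic sets.
    On each of them put $u_i:=v_i+\tau_i$ for the replaced indices and $u_i:=h_i$ for the others.
    Then $u$ has a $\sigma$-compact graph and countable fibres.
\end{proof}

In case (a) put $u:=h$, $e:=d$ and $R(y):=\varnothing$.
In case (b) take $u$ and $R(y)$ from Lemma~\ref{l:repair}, and put $e:=0$.
For points $y^1,\ldots,y^n\in I^m$ denote
\[
    \Psi_i=\Psi_i(y^1,\ldots,y^n):=\sum_{j=1}^n\lambda_jh_i(y^j).
\]
The next lemma is the source of the two different widths.

\begin{lemma}\label{l:count}
    For each $j\in[n]$, let $y^j\in I^m$, and let $S_j\subset[m]$ be a set of $m-e-1$ indices such that $u_i(y^j)\in Q_i$ for $i\in S_j$.
    Put $G_j:=S_j\setminus R(y^j)$.
    Call an index $i$ \emph{good} if it lies in every $G_j$, and \emph{harmful} if it is not good but $\Psi_i\in\Gamma$.
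    Then
    \[
        \#\{\text{indices that are not good}\}+\#\{\text{harmful indices}\}\leq w.
    \]
\end{lemma}

\begin{proof}
    Each $G_j$ misses at most $d+1$ indices. So at most $n(d+1)$ indices are not good, which settles case (a).

    In case (b), let $k_1$ be the number of indices missed by exactly one $G_j$, and $k_2$ the number missed by at least two. Then $k_1+2k_2\leq n(d+1)$.
    We claim that, for each $j$, at most one harmful index is missed by $G_j$ alone.
    This suffices, since the sum in the lemma is then at most $(k_1+k_2)+(n+k_2)\leq n(d+2)$.

    Suppose that $a\neq b$ are two such indices, and write $y:=y^j$.
    Let $V\subset\R$ be the $\F$-vector space with basis $Q_1\cup\ldots\cup Q_m\cup\{\tau_1,\ldots,\tau_m\}$.
    Let $\sigma_i\colon V\to\F$ be the sum of the coefficients at the elements of $Q_i$.
    Put $\Lambda:=\lambda_1+\ldots+\lambda_n$ and $\Lambda':=\Lambda-\lambda_j$.
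    We have
    \[
        \lambda_jh_a(y)=\Psi_a-\sum_{l\neq j}\lambda_lh_a(y^l),
        \quad\text{where}\quad \Psi_a\in\Gamma \quad\text{and}\quad h_a(y^l)\in Q_a \text{ for } l\neq j.
    \]
    So $\lambda_jh_a(y)$ lies in $V$ and involves no $\tau_i$. Its image under $(\sigma_a,\sigma_b)$ is
    \[
        (\lambda_j,0),\qquad(-\Lambda',\Lambda)\qquad\text{or}\qquad(-\Lambda',0),
    \]
    according as $\Psi_a$ lies in $\Gamma_a$, in $\Gamma_b$, or in neither.
    Likewise, $\lambda_jh_b(y)$ lies in $V$, involves no $\tau_i$, and has image $(0,\lambda_j)$, $(\Lambda,-\Lambda')$ or $(0,-\Lambda')$.
    The numbers $\lambda_j$, $\Lambda'$ and $\Lambda^2-\Lambda'^2=\lambda_j(2\Lambda-\lambda_j)$ are non-zero by rational independence.
    Hence the two images are linearly independent in all nine cases.

    Now consider the following $m+1$ elements of $V$:
    \[
        h_a(y),\qquad h_b(y),\qquad u_i(y)=h_i(y)\ \ (i\in G_j),\qquad u_i(y)-\tau_i\ \ (i\in S_j\cap R(y)).
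    \]
    They are linearly independent over $\F$.
    Indeed, in a linear relation the last group cannot occur, because of the $\tau_i$.
    Applying $(\sigma_a,\sigma_b)$, which vanishes on the third group, we see that $h_a(y)$ and $h_b(y)$ cannot occur.
    The third group consists of distinct basis vectors.

    Linearly independent linear forms in algebraically independent numbers are algebraically independent.
    But our $m+1$ numbers are all algebraic over $\F(y)$, which has transcendence degree at most $m$ over $\F$. This contradiction proves the claim.
\end{proof}

\begin{lemma}\label{l:dense}
    Let $A\subset I^m$ be a closed set such that $h|_A$ is continuous. Let $f\in C(I^n)$ with $\norm f\leq1$, and let $\varepsilon>0$.
    Let $U$ be the set of $\phi\in C(I,I^m)$ for which there is a continuous $g\colon\R\to[-1,1]$ with
    \[
        \Bigl|mf(x)-\sum_{i=1}^mg(\Phi_i(x))\Bigr|<w+\varepsilon
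        \quad\text{for all}\quad x\in\bigl(\phi^{-1}(A)\bigr)^n.
    \]
    Then $U$ is open and dense.
\end{lemma}

\begin{proof}
    For $g\colon\R\to[-1,1]$ define a function on $(I\times I^m)^n$ by
    \[
        \Delta_g\bigl((x_1,y^1),\ldots,(x_n,y^n)\bigr):=mf(x)-\sum_{i=1}^mg\bigl(\Psi_i(y^1,\ldots,y^n)\bigr).
    \]
    Let $E_g$ be the subset of $(I\times A)^n$ on which $\abs{\Delta_g}\geq w+\varepsilon$. For continuous $g$ it is compact.
    A tuple lies in $U$ exactly when the $n$-th power of its graph misses $E_g$ for some continuous $g$. Hence $U$ is open.
    To prove denseness, take $\phi^0\in C(I,I^m)$ and $\delta>0$. Distances are measured in the max-norm.

    \underline{First, we approximate $\phi^0$ by a chain of continua.}
    Choose $M$ so large that $\phi^0$ varies by less than $\delta$ on each segment $I_s:=[\frac{s-1}{M},\frac sM]$, and $f$ varies by at most $\frac{\varepsilon}{2m}$ on sets of diameter at most $\frac1M$.
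    For $s\in[M]$, let $O_s$ be the intersection of $(0,1)^m$ with the open $\delta$-ball about $\phi^0(s/M)$. Put $O_0:=O_1$ and $O_{M+1}:=O_M$.
    These sets are open and convex, and consecutive ones meet.

    Partition each $Q_i$ into dense subsets $Q_{0,i},\ldots,Q_{M,i}$, and put $t(q):=s/M$ for $q\in Q_{s,i}$.
    Let $N_s$ be the set from Lemma~\ref{l:dim} for $u$ and the sets $Q_{s,i}$.
    Let $N'_s\subset N_{s-1}\cap N_s$ be the one for $u$ and the sets $Q_{s-1,i}\cup Q_{s,i}$.
    Since $N_s$ has empty interior, we can pick points $p_s\in(O_s\cap O_{s+1})\setminus N_s$ for $s=0,\ldots,M$.
    By (D4), for $s\in[M]$ there is a continuum $K_s\subset O_s\setminus N'_s$ containing $p_{s-1}$ and $p_s$.
    Put
    \[
        L:=\bigcup_{s=1}^M I_s\times K_s.
    \]
    For each $(\xi,y)\in L$ there are at least $m-e-1$ indices $i$ such that
    \begin{equation}\label{eq:label}
        u_i(y)\in Q_i\quad\text{and}\quad\abs{t(u_i(y))-\xi}\leq 1/M.
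    \end{equation}

    \underline{Second, we find an outer function for this chain.}
    Define a Borel function $g_0\colon\R\to[-1,1]$ to be zero outside the countable set $\Gamma$, and on $\Gamma$ by
    \[
        g_0\Bigl(\sum_{j=1}^n\lambda_jq_j\Bigr):=f\bigl(t(q_1),\ldots,t(q_n)\bigr).
    \]
    At a point of $L^n$, apply Lemma~\ref{l:count} with sets $S_j$ of indices satisfying \eqref{eq:label} for $(x_j,y^j)$.
    The quantity $\abs{f(x)-g_0(\Psi_i)}$ is at most $\frac{\varepsilon}{2m}$ if $i$ is good, at most $2$ if $i$ is harmful, and at most $1$ otherwise.
    Therefore
    \begin{equation}\label{eq:borel}
        \abs{\Delta_{g_0}}\leq w+\varepsilon/2\quad\text{on}\quad L^n.
    \end{equation}

    We claim that $L^n\cap E_g=\varnothing$ for some continuous $g\colon\R\to[-1,1]$.
    Suppose not, and consider the compact set $Z:=L^n\cap(I\times A)^n$.
    For such $g$, the functions $\Delta_g|_Z$ form a convex subset of $C(Z)$ which misses the open ball of radius $w+\varepsilon$ about $0$.
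    By the Hahn--Banach theorem, there is a measure $\nu$ on $Z$ with $\norm\nu=1$ and $\int\Delta_g\,d\nu\geq w+\varepsilon$ for all such $g$.
    They approximate $g_0$ in $L_1\bigl(\sum_i(\Psi_i)_*\abs\nu\bigr)$, where the asterisk denotes the pushforward.
    So $\int\Delta_{g_0}\,d\nu\geq w+\varepsilon$, which contradicts \eqref{eq:borel}.

    \underline{Third, we replace the continua by paths.}
    Take $g$ from the claim.
    By compactness, for small $\eta>0$ the $\eta$-neighbourhood of $L^n$ misses $E_g$, and the open $\eta$-neighbourhood of each $K_s$ lies in $O_s$.
    The latter neighbourhood is open and connected, so it contains a path from $p_{s-1}$ to $p_s$. Let $\phi$ run through this path on $I_s$.
    Then $\phi\in U$ and $\norm{\phi-\phi^0}<2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
    For each $h\in\Hcal$, choose closed sets $A_1\subset A_2\subset\ldots$ covering $I^m$ such that each $h|_{A_k}$ is continuous.
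    Intersect the sets $U$ of Lemma~\ref{l:dense} over all $h$, all $A_k$, all rational $\varepsilon>0$, and all $f$ from a countable dense subset of the unit ball of $C(I^n)$.
    The intersection is comeagre, and so non-empty by Baire's theorem. Take $\phi$ from it, and fix $h\in\Hcal$.

    The functions $\Phi_i$ are Borel. For a measure $\mu$ on $I^n$, put $T^*\mu:=\sum_i(\Phi_i)_*\mu$.
    If $\mu$ is concentrated on $(\phi^{-1}(A_k))^n$, then integration of the inequality of Lemma~\ref{l:dense} gives
    $m\int f\,d\mu\leq\norm{T^*\mu}+(w+\varepsilon)\norm\mu$.
    Taking the supremum over $f$ and letting $\varepsilon\to0$, we get
    \begin{equation}\label{eq:below}
        \norm{T^*\mu}\geq(m-w)\norm\mu.
    \end{equation}
    Any measure is the norm limit of its restrictions to the sets $(\phi^{-1}(A_k))^n$, so \eqref{eq:below} holds for all $\mu$.

    Now let $f\colon I^n\to\R$ be arbitrary.
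    By \eqref{eq:below}, the measures $T^*\delta_x=\sum_i\delta_{\Phi_i(x)}$, $x\in I^n$, are linearly independent.
    So $F(T^*\delta_x):=f(x)$ defines a linear functional on their span.
    Extend it linearly to all finitely supported measures on $\R$. Then $g(t):=F(\delta_t)$ satisfies \eqref{eq:one}.
    If $f$ is bounded, then $F$ has norm at most $\norm f/(m-w)$ on the span by \eqref{eq:below}, and a Hahn--Banach extension gives the same bound for $g$.

    Finally, let $h$ be continuous, and put $K:=\bigcup_i\Phi_i(I^n)$.
    Then $T^*$ is the adjoint of the operator $T\colon C(K)\to C(I^n)$ given by $Tg:=\sum_ig\circ\Phi_i$.
    An operator between Banach spaces whose adjoint is bounded from below is surjective \cite[Theorem~4.15]{Rudin}.
    So a continuous $f$ equals $Tg$ for some $g\in C(K)$, and $g$ extends continuously to $\R$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}

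Write $\psi:=h\circ\phi$.
Let $\mu_1,\ldots,\mu_n$ be finitely supported measures on $I$ of norm $1$, and let $\mu:=\mu_1\otimes\ldots\otimes\mu_n$.
Then $\norm\mu=1$, and $(\Phi_i)_*\mu$ is the convolution of the measures $(\lambda_j\psi_i)_*\mu_j$. Hence
\begin{equation}\label{eq:product}
    \norm{(\Phi_i)_*\mu}\leq\min_{j\in[n]}\norm{(\psi_i)_*\mu_j}.
\end{equation}
Also, any representation \eqref{eq:many}, however irregular the $g_i$ are, implies
\begin{equation}\label{eq:pair}
    \int f\,d\mu=\sum_{i=1}^m\int g_i\,d\bigl((\Phi_i)_*\mu\bigr).
\end{equation}
The plan is to let each $\mu_j$ disable its own group of neurons.

If $\phi$ is constant, then only constants are representable.
Otherwise, $\phi_l(I)\supset J$ for some $l\in[m]$ and some non-degenerate segment $J\subset I$ with rational endpoints.
We construct one map $h$ for each pair $(l,J)$, and let $\Hcal$ consist of these maps.
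Fix pairwise disjoint non-degenerate segments $J_1,\ldots,J_{2n}\subset J$, and put $B_k:=\phi_l^{-1}(J_k)$.

\begin{proof}[Proof of part (b)]
    Cover $[m]$ by sets $D_1,\ldots,D_n$ with $2\leq\abs{D_j}\leq d+2$, and pick distinct $a_j,b_j\in D_j$.
    On the slab $\{y\in I^m:y_l\in J_{2j-1}\}$ define $h$ as follows:
    \begin{itemize}
        \item $h_{a_j}$ is an affine function of $y_l$ which takes $J_{2j-1}$ onto $I$;
        \item $h_i=0$ for $i\in D_j\setminus\{a_j,b_j\}$;
        \item the remaining $h_i$, including $h_{b_j}$, are distinct coordinates of $y$ other than $y_l$.
    \end{itemize}
    On the slab over $J_{2j}$ do the same with $a_j$ and $b_j$ interchanged.
    On each slab, $h$ is affine of rank at least $m-d$.

    Triangulate $I^m$ so that the union of the slabs is a full subcomplex; thus a simplex meets this union in a face or not at all.
    Choose the values of $h$ at the remaining vertices one by one, outside all proper affine subspaces spanned by the values at the vertices treated so far. Extend $h$ affinely to each simplex.
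    Each new vertex of a simplex raises the dimension of its image by one.
    So the fibres of $h$ in every simplex have dimension at most $d$, and $h$ has loss at most $d$.

    The path $\phi$ has a subpath which crosses the slab over $J_{2j-1}$ while staying in it, and likewise for $J_{2j}$.
    Their images under $(h_{a_j},h_{b_j})$ are paths in $I^2$. One joins the left side to the right side, and the other joins the bottom to the top, so they meet.
    Thus there are $s_j\in B_{2j-1}$ and $s'_j\in B_{2j}$ with $\psi_i(s_j)=\psi_i(s'_j)$ for all $i\in D_j$.
    Put $\mu_j:=\frac12(\delta_{s_j}-\delta_{s'_j})$.
    By \eqref{eq:product}, all $(\Phi_i)_*\mu$ vanish, whereas
    $\int x_1\cdots x_n\,d\mu=2^{-n}\prod_j(s_j-s'_j)\neq0$.
    By \eqref{eq:pair}, the function $x_1\cdots x_n$ is not representable.
\end{proof}

\begin{proof}[Proof of part (a)]
    For $d=0$ this follows from part (b), so let $d\geq1$.
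    Cover $[m]$ by non-empty sets $D_1,\ldots,D_{2n}$ with $\abs{D_k}\leq d+1$.
    Using Peano curves, choose a continuous $P\colon I\to\R^m$ which, for each $k$, is not constant on any subinterval of $J_k$ and satisfies
    \[
        P(J_k)=\{z\in[-1,1]^m : z_i=0\text{ for }i\notin D_k\}.
    \]
    Choose continuous functions $\beta_i\colon I\to I$ whose zero sets are exactly $\bigcup_{k:\,i\in D_k}J_k$. With the convention $y_{m+1}:=y_1$, put
    \[
        h_i(y):=P_i(y_l)+\beta_i(y_l)\,(y_i-y_{i+1}).
    \]

    \underline{The map $h$ has loss at most $d$.}
    A point $y$ is determined by $t:=y_l$ and the differences $r_i:=y_i-y_{i+1}$, whose sum is zero. Consider a fibre of $h$.
    On its part where $t\notin\bigcup_kJ_k$, all $\beta_i(t)$ are positive, so $t$ determines all $r_i$.
    This part is therefore a countable union of compact sets which embed in $\R$.
    On the part where $t\in J_k$, the value $P(t)$ is fixed, so $t$ lies in a subset of $\R$ which contains no interval and hence has dimension at most $0$.
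    Here $t$ determines the $r_i$ with $i\notin D_k$, and one of the $r_i$ with $i\in D_k$ is determined by all the other differences.
    So this compact part embeds in the product of a zero-dimensional set and $\R^{\abs{D_k}-1}$.
    By (D1), the fibre has dimension at most $d$.

    \underline{Each variable disables two of the sets $D_k$.}
    By construction, $\psi(B_k)\subset[-1,1]^m$. Moreover, for each $z\in[-1,1]^m$ there is $s\in B_k$ such that $\psi(s)$ agrees with $z$ in the coordinates from $D_k$.
    Fix $j\in[n]$ and a positive integer $N$. Start with any $s_1\in B_{2j-1}$.
    Choose $s_2\in B_{2j}$ so that $\psi(s_2)$ agrees with $\psi(s_1)$ on $D_{2j}$.
    Then choose $s_3\in B_{2j-1}$ so that $\psi(s_3)$ agrees with $\psi(s_2)$ on $D_{2j-1}$, and continue alternately. Put
    \[
        \mu_j:=\frac1{2N}\sum_{k=1}^{2N}(-1)^k\delta_{s_k}.
    \]
    Since $B_{2j-1}$ and $B_{2j}$ are disjoint, $\norm{\mu_j}=1$.
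    For $i\in D_{2j-1}\cup D_{2j}$, all terms of $(\psi_i)_*\mu_j$ cancel in pairs, except possibly the first and the last.
    By \eqref{eq:product}, the product $\mu^N$ of the measures $\mu_j$ satisfies $\norm{(\Phi_i)_*\mu^N}\leq1/N$ for all $i$.

    If $f$ has a representation \eqref{eq:many} with bounded $g_i$, then the sequence $N\int f\,d\mu^N$ is bounded by \eqref{eq:pair}.
    Since $\norm{N\mu^N}=N$, the Banach--Steinhaus theorem gives a continuous $f$ for which this sequence is unbounded.
\end{proof}

\begin{remark}\label{r:const}
    For $m>w$, run the same constructions with disjoint sets $D_k$ covering $w$ indices.
    For any non-constant $\phi$ and any $\varepsilon>0$, we get $h\in\Hcal$ and a finitely supported $\mu$ of norm $1$ with $\sum_i\norm{(\Phi_i)_*\mu}\leq m-w+\varepsilon$.
    Take a continuous $f$ with $\norm f=\int f\,d\mu=1$.
    By \eqref{eq:pair}, any of its representations has $\max_i\norm{g_i}\geq1/(m-w+\varepsilon)$.
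    So the constant in Theorem~\ref{t:upper} cannot be lowered in either case, for any width.
\end{remark}

\subsection{Proof of Theorem~\ref{t:baire}}

Call four distinct points $v^1,\ldots,v^4\in\R^m$ a \defing{rectangle} if the unordered pairs $\{v^1_i,v^4_i\}$ and $\{v^2_i,v^3_i\}$ coincide for each $i\in[m]$.
Besides the standard coordinates $y_k$, we use the linear coordinates
\[
    z_k(y):=y_k-y_m\quad(k<m),\qquad z_m(y):=y_m.
\]
In this subsection $\abs y:=\max_k\abs{z_k(y)}$; since $\varepsilon$ is arbitrary, the choice of norm does not matter.
We may assume that $\varepsilon<\frac1{2m}$. Put $X:=[-1,2]^m$.

\begin{lemma}\label{l:shear}
    For each $l\in[m-1]$ there is a map $\theta\colon\R\to\R^m$ of Baire class one such that
    \begin{itemize}
        \item $\abs\theta<\varepsilon$ and $z_1\circ\theta=\ldots=z_l\circ\theta=0$;
        \item $\theta$ vanishes outside a Lebesgue null set of irrational numbers;
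        \item the shear $H_l(y):=y+\theta(z_l(y))$ has the following property: if $z_1,\ldots,z_{l-1}$ are constant on a continuum $K\subset X$ and $z_l$ is not, then $H_l(K)$ contains a rectangle on which all $z_k$ with $k>l$ take rational values.
    \end{itemize}
\end{lemma}

\begin{proof}
    Enumerate the non-empty open intervals with rational endpoints as $J_1,J_2,\ldots$.
    We construct, one after another, pairwise disjoint compact null sets $C_\nu\subset J_\nu\setminus\mathbb{Q}$ and maps $\theta_\nu$ of Baire class one, which vanish outside $C_\nu$ and satisfy $\abs{\theta_\nu}<\varepsilon/\nu$.
    Then $\theta:=\sum_\nu\theta_\nu$ converges uniformly, and so is of Baire class one.
    The map $\theta_\nu$ will take care of the continua from the family
    \[
        \mathcal K:=\{K\subset X : K\text{ is compact and }z_l(K)\supset J_\nu\}.
    \]
    Every continuum in the statement belongs to such a family for some $\nu$.
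    If $\mathcal K$ is empty, put $C_\nu:=\varnothing$ and $\theta_\nu:=0$. Otherwise put $\delta:=\varepsilon/(2\nu)$.

    Fix a continuous surjection $\pi\colon I\to X$.
    Choose $M$ and points $r_0,\ldots,r_M\in\mathbb{Q}^m$ such that $\abs{\pi(s)-r_{\lceil Ms\rceil}}<\delta$ for all $s\in I$.
    By the pigeonhole principle, there is $N$ such that every colouring of $[N]^2$ in $M+1$ colours has a monochromatic subset $\{a,a'\}\times\{b,b'\}$ with $a\neq a'$ and $b\neq b'$.

    Some subinterval of $J_\nu$ misses $C_1,\ldots,C_{\nu-1}$.
    Choose a rational $\eta\in(0,\delta/N)$ and a null Cantor set $C$ of irrational numbers, of diameter less than $\eta$, such that all translates
    \[
        C+\eta(aN+b),\qquad(a,b)\in[N]^2,
    \]
    lie in this subinterval. They are pairwise disjoint. Let $C_\nu$ be their union.

    The family $\mathcal K$ is compact in the Hausdorff metric, so there is a continuous surjection $c\mapsto K_c$ from $C$ onto $\mathcal K$.
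    For $t=c+\eta(aN+b)\in C_\nu$, put
    \[
        s(t):=\min\{s\in I:\pi(s)\in K_c,\ z_l(\pi(s))=t\},\qquad
        p(t):=\pi(s(t)),\qquad \kappa(t):=\lceil Ms(t)\rceil.
    \]
    The pairs $(t,s)$ satisfying the conditions in braces form a compact set which projects onto $C_\nu$.
    Hence $s(t)$ is well defined and lower semicontinuous. Then $\kappa$ is lower semicontinuous too, and so both functions are of Baire class one.
    Define a point $q(t)$ by
    \[
        z_k(q(t)):=\begin{cases}
            z_k(p(t)), & k\leq l,\\
            z_k(r_{\kappa(t)}), & l<k<m,\\
            z_m(r_{\kappa(t)})-\eta b, & k=m.
        \end{cases}
    \]
    Put $\theta_\nu:=q-p$ on $C_\nu$ and $\theta_\nu:=0$ elsewhere. Then $\abs{\theta_\nu}<2\delta$, and $z_k\circ\theta_\nu=0$ for $k\leq l$.
    On the closed set $C_\nu$, the map $\theta_\nu$ is a continuous function of $s(t)$, $\kappa(t)$ and the locally constant number $b$. So $\theta_\nu$ is of Baire class one.
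    Since $z_l(p(t))=t$, we have $H_l(p(t))=q(t)$.

    Now let $K=K_c$, and let $z_1,\ldots,z_{l-1}$ be constant on $K$.
    Colour $(a,b)\in[N]^2$ by $\kappa(c+\eta(aN+b))$, and take a monochromatic set $\{a,a'\}\times\{b,b'\}$.
    The four corresponding points $q(t)\in H_l(K)$ are distinct, since $z_l(q(t))=t$.
    Their coordinates $z_k$ are rational for $k>l$, and are the same at all four points for $k\neq l,m$.
    Thus at these points
    \[
        y_k=\mathrm{const}_k-\eta b\quad(k\neq l),\qquad y_l=t+y_m=\mathrm{const}_l+\eta aN.
    \]
    Each standard coordinate depends on only one of $a$ and $b$, so the points form a rectangle.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:baire}]
    Take the shears $H_l$ from Lemma~\ref{l:shear}.
    Since $H_l$ preserves $z_l$, it is a bijection with inverse $y\mapsto y-\theta(z_l(y))$.
    Both maps are of Baire class one, move points by less than $\varepsilon$, and fix almost every point.
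    Given $\phi$, put $K:=\phi(I)$.

    \underline{Suppose that some $z_l$ with $l<m$ is not constant on $K$.}
    Take the least such $l$. Then $H_l(K)$ contains a rectangle.
    The image of $K$ under $H_{m-1}\circ\ldots\circ H_1$ contains one as well.
    Indeed, $H_1,\ldots,H_{l-1}$ successively translate $K$, and keep it inside $X$.
    Then $H_l$ creates a rectangle, and the later shears fix its points, since their coordinates $z_k$ with $k>l$ are rational.

    So, for either choice of $h$, there are distinct $s_1,\ldots,s_4\in I$ whose images under $\psi=h\circ\phi$ form a rectangle.
    Put $\mu_1:=\frac14(\delta_{s_1}-\delta_{s_2}-\delta_{s_3}+\delta_{s_4})$, and $\mu_j:=\delta_0$ for $j>1$.
    By \eqref{eq:product}, all $(\Phi_i)_*\mu$ vanish.
    If both $x_1$ and $x_1^2$ were representable, then \eqref{eq:pair} would give $s_1+s_4=s_2+s_3$ and $s_1^2+s_4^2=s_2^2+s_3^2$.
    This means that $\{s_1,s_4\}=\{s_2,s_3\}$, which is false.

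    \underline{Suppose that $z_1,\ldots,z_{m-1}$ are constant on $K$.}
    Then each $H_l$, and also their composition, acts on $K$ as a translation, and all the functions $\psi_i-\phi_m$ are constant.
    So every representable function depends only on $\sum_j\lambda_j\phi_m(x_j)$.
    The function $x_1$ is not of this kind.
    This is clear if $\phi_m$ is constant.
    Otherwise, take $x_2$ with $\phi_m(x_2)$ in the interior of $\phi_m(I)$. Since $\lambda_2\neq0$, the effect on the sum of a small change of $x_1$ can be cancelled by a change of $x_2$.
\end{proof}

\section{Conclusion and further research}\label{s:concl}

The stability theorems of \cite{DF, Dz-disc} do not require the adversary to be invertible or continuous.
What they require is piecewise continuity, together with a width that matches the dimension of the fibres.
Each dimension of loss costs $n$ neurons for semialgebraic adversaries.
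For continuous adversaries it costs $2n$ neurons, if bounded targets are to have bounded outer functions.
For adversaries of Baire class one no width is enough.
We leave three questions open.

\begin{itemize}
    \item \textbf{Unrestricted Outer Functions}: Theorem~\ref{t:lower}(a) excludes only bounded outer functions.
    If the adversaries are piecewise continuous and nothing at all is required of $g$, then our results only place the optimal width between $n(d+2)+1$ and $2n(d+1)+1$.
    These numbers agree for $d=0$. What is the exact value for $d\geq1$?

    \item \textbf{A Single Adversary}: The sets $\Hcal$ in Theorem~\ref{t:lower} are infinite.
    What width is needed against one continuous map of loss $d$?
    Similarly, can the $m-1$ shears of Theorem~\ref{t:baire} be replaced by one bijection of Baire class one?

    \item \textbf{Smooth Adversaries}: The smaller width comes from a count of transcendence degrees, and the larger one is forced by Peano curves.
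    It would be interesting to know the optimal width for the classes of Lipschitz and of smooth reparameterisations.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Arnold57} V.~I. Arnold, \emph{On functions of three variables}, Dokl. Akad. Nauk SSSR 114 (1957), 679--681.

\bibitem{Kolmogorov57} A.~N. Kolmogorov, \emph{On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition}, Dokl. Akad. Nauk SSSR 114 (1957), 953--956.

\bibitem{Sternfeld85} Y. Sternfeld, \emph{Dimension, superposition of functions and separation of points, in compact metric spaces}, Israel J. Math. 50 (1985), 13--53.

\bibitem{HechtNielsen87} R. Hecht-Nielsen, \emph{Kolmogorov's mapping neural network existence theorem}, Proc. IEEE First Int. Conf. on Neural Networks, vol.~III, 1987.

\bibitem{KAN} Z. Liu et al., \emph{KAN: Kolmogorov--Arnold Networks}, Int. Conf. on Learning Representations, 2025.

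\bibitem{Ismailov08} V.~E. Ismailov, \emph{On the representation by linear superpositions}, J. Approx. Theory 151 (2008), 113--125.

\bibitem{II24} A. Ismayilova and V.~E. Ismailov, \emph{On the Kolmogorov neural networks}, Neural Networks 176 (2024), 106333.

\bibitem{DF} S.~V. Dzhenzher and M.~H. Freedman, \emph{Kolmogorov--Arnold stability}, Adv. Theor. Math. Phys. 29 (2025), 2285--2303. arXiv:2504.05255.

\bibitem{Dz-disc} S.~V. Dzhenzher, \emph{Kolmogorov--Arnold stability for discontinuous functions} (2026). arXiv:2609.07240.

\bibitem{Dz-bounded} S.~V. Dzhenzher, \emph{Kolmogorov--Arnold against bounded translations} (2026). arXiv:2608.30710.

\bibitem{Dz-random} S.~V. Dzhenzher, \emph{Kolmogorov--Arnold stability under random translations} (2026). arXiv:2612.34238.

\bibitem{Kechris} A.~S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{JR} J.~E. Jayne and C.~A. Rogers, \emph{First level Borel functions and isomorphisms}, J. Math. Pures Appl. 61 (1982), 177--205.

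\bibitem{Kahane} J.-P. Kahane, \emph{Sur le th\'eor\`eme de superposition de Kolmogorov}, J. Approx. Theory 13 (1975), 229--234.

\bibitem{Sternfeld89} Y. Sternfeld, \emph{Hilbert's 13th problem and dimension}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1376, Springer, 1989, 1--49.

\bibitem{RSW} L.~R. Rubin, R.~M. Schori and J.~J. Walsh, \emph{New dimension-theory techniques for constructing infinite-dimensional examples}, General Topology Appl. 10 (1979), 93--102.

\bibitem{Engelking} R. Engelking, \emph{Dimension Theory}, North-Holland, 1978.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{Rudin} W. Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill, 1991.

\end{thebibliography}

\end{document}
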